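\documentclass[a4paper,11pt,twoside]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{mathptmx}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{asA}{A}
\newtheorem{asB}{B}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\N{\mathcal{N}}
\def\Var{\mathrm{Var}}
\def\df{\mathrm{d}}
\def\e{\varepsilon}
\def\wh#1{\widehat{#1}}
\def\cx{\le_{\mathrm{cx}}}

\title{Exact minimax risk and consistency criteria for nonlinear drift in Gaussian-dominated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
We ask which deterministic drifts can be estimated from high-frequency observations over a growing horizon. The mean functions form an arbitrary compact continuous family, and the noise is known only to be dominated, in the convex order, by a given stationary Gaussian process with a spectral density and a H\"older continuous kernel. For every continuous functional of the parameter and every sample size, the minimax absolute error equals the value of a convex program over pairwise affine contrasts. This gives a necessary and sufficient condition for consistent estimation over the dominated class, independent of the sampling mesh. For exactly Gaussian noise, the program gives upper and lower bounds whose noise levels differ by the fourth root of a metric entropy, and this order is optimal. For smooth non-oscillating drifts, including all logarithmico-exponential ones, the gap disappears as far as consistency is concerned: under Mat\'ern noise, a consistent estimator exists if and only if no two mean functions with different target values differ by a square integrable function. No bound on the growth of parameter derivatives is needed.

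\begin{flushleft}
{\it Keywords:} Gaussian processes, nonlinear regression, minimax risk, convex order, consistency
\vspace{1mm}\\
{\it MSC2020:} {\bf 62M10}; 62J02, 62C20, 60G15.
\end{flushleft}
\end{abstract}

\section{Introduction}

A basic model for a time-dependent phenomenon is a deterministic trend disturbed by correlated noise. We consider
\begin{align}
X_t=F_\xi(t)+Z_t,\quad t\ge0,\label{model}
\end{align}
where $\xi$ is unknown and, typically, $F_\xi(t)=\int_0^t\mu_\xi(s)\,\df s$ for a drift $\mu_\xi$. The data are the values at $t_i=ih_n\ (i=0,\dots,n)$, with
\begin{align}
h_n\to0,\quad T_n:=nh_n\to\infty.\label{sampling}
\end{align}

Shimizu~\cite{s26} studied least squares on the increments of \eqref{model} when $Z$ is stationary Gaussian. His consistency theorem assumes that the squared separation of the drifts accumulates at one common rate, and that the squared parameter derivatives accumulate no faster. He shows that the estimator is inconsistent for $\mu_\xi(t)=\xi(1+t)^m$ with $m<-1/2$, and points out that this does not exclude other estimators. Unknown frequencies lie outside his assumptions, and non-Gaussian noise is left for future work. Behind these points is one question: for which families does a consistent estimator exist at all?

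The question is classical in nonlinear regression with independent errors. Wu~\cite{w81} proved that the squared distance between any two mean sequences must diverge, and that this pairwise condition suffices for a finite parameter set. For a continuum of parameters, the usual results add growth or entropy conditions; see \cite{w81}, van de Geer~\cite{g90}, and Pollard and Radchenko~\cite{pr06}. Lev, Peled and Peres~\cite{lpp15} showed that the pairwise condition is not sufficient in general, and gave separate necessary and sufficient conditions for recovery in Gaussian white noise.

Matching bounds are known under convexity. They cover linear functionals on convex sets (Donoho~\cite{d94}) and the whole mean vector on a convex set (Neykov~\cite{n23}). Cai and Low~\cite{cl04} and Juditsky and Nemirovski~\cite{jn20} treat finite unions of convex sets, where a logarithm of the number of sets can enter. The recent papers \cite{blocks,apv26} give general results on Gaussian detection against a simple null hypothesis. Estimation in a nonlinear family requires the separation of two composite, nonconvex hypotheses.

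We answer the question for arbitrary compact continuous families when the noise is known through a Gaussian upper bound, namely domination in the convex order. The consistency proof in \cite{s26} uses the noise only through expected suprema of linear functionals, and these can only decrease under such domination. Up to a universal factor in the noise level, the dominated class is the sub-Gaussian class.

Theorem~\ref{thm:exact} computes the minimax absolute error over this class exactly. A nearly minimax estimator is obtained by comparing each pair of parameters through an affine function of the data. The lower bound is a two-point argument with a random pair of points. Building estimators from pairwise tests is an idea of Le Cam~\cite{l73} and Birg\'e~\cite{b06}, and affine comparisons are used in \cite{jn20}. What is new here is that the optimized construction loses nothing, whatever the family and the functional. Theorem~\ref{thm:criterion} turns this identity into a necessary and sufficient condition for consistency. It also identifies the critical noise level with the threshold for packing convex sets of large Gaussian measure around the mean vectors.

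Two further results concern exactly Gaussian noise. Theorem~\ref{thm:gauss} shows that exact Gaussianity can raise the tolerable noise level by at most the order $(\log N)^{1/4}$, where $N$ is a covering number of the family. Theorem~\ref{thm:order} and Corollary~\ref{cor:wu} show that Wu's pairwise condition is necessary and sufficient for smooth non-oscillating families, when the spectral density is bounded and its reciprocal grows at most polynomially. This holds even in cases where least squares is inconsistent. We do not obtain a necessary and sufficient condition for arbitrary families under one fixed Gaussian law.

Section~\ref{sec:models} gives the assumptions and the estimator. Section~\ref{sec:main} contains the results and examples, Section~\ref{sec:conclusion} some closing remarks, and Section~\ref{sec:proofs} the proofs.

\subsection*{Notation}

\begin{itemize}
\item $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms, and $\Phi$ is the standard normal distribution function.
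\item For integrable random vectors, $U\cx V$ means that $\E f(U)\le\E f(V)$ for every real convex function $f$.
\item For a process $Z$, we write $Z^n=(Z_{t_0},\dots,Z_{t_n})^\top$. The space $C[0,\infty)$ carries the topology of locally uniform convergence.
\end{itemize}

\section{Models and Assumptions}\label{sec:models}

The parameter ranges over a set $\Xi$, and the target is $\psi(\xi)\in\R^q$. Put
\[
d(\xi,\eta):=|\psi(\xi)-\psi(\eta)|_\infty,\qquad m_\xi:=(F_\xi(t_0),\dots,F_\xi(t_n))^\top .
\]
The choice $\psi(\xi)=\xi$ is the usual parametric problem; other choices allow nuisance parameters. Let $G$ be a centered stationary Gaussian process with kernel $K$. The following two assumptions and \eqref{sampling} are in force throughout.

\begin{asA}\label{as:kernel}
We have $K(t)=(2\pi)^{-1}\int e^{it\lambda}S(\lambda)\,\df\lambda$ for a spectral density $S$, and $K(0)>0$. Moreover, $K(0)-K(t)\le C|t|^\beta$ for some $C>0$ and $\beta\in(0,2]$.
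\end{asA}

\begin{asB}\label{as:family}
The set $\Xi$ is a compact metric space, and $(\xi,t)\mapsto F_\xi(t)$ and $\psi$ are continuous.
\end{asB}

By A\ref{as:kernel}, we may take $G$ continuous, and the covariance matrix $\Sigma_n$ of $G^n$ is nonsingular. The next two assumptions are needed only for Corollary~\ref{cor:wu}.

\begin{asA}\label{as:spectrum}
There are an integer $k\ge1$ and $c,C>0$ such that $c(1+\lambda^2)^{-k}\le S(\lambda)\le C$.
\end{asA}

\begin{asB}\label{as:monotone}
For all $\xi,\eta\in\Xi$, the function $F_\xi-F_\eta$ belongs to $C^k[0,\infty)$, with $k$ as in A\ref{as:spectrum}. Its $k$th derivative is monotone on a half-line, which may depend on $\xi$ and $\eta$.
\end{asB}

\begin{defn}
For $\sigma>0$, the class $\N_\sigma$ consists of the continuous processes $Z$ such that $(Z_{s_1},\dots,Z_{s_l})\cx\sigma(G_{s_1},\dots,G_{s_l})$ for all finite sets of times.
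\end{defn}

\begin{remark}
The classes increase with $\sigma$. The class $\N_\sigma$ contains $\sigma G$ and every continuous centered stationary Gaussian process with spectral density at most $\sigma^2S$. Each $Z\in\N_1$ is sub-Gaussian:
\[
\E\exp\Big(\sum_iv_iZ_{s_i}\Big)\le\exp\Big(\frac12\sum_{i,j}v_iv_jK(s_i-s_j)\Big).
\]
Conversely, van Handel~\cite{vh25} proved that every $1$-sub-Gaussian vector is dominated in the convex order by a universal multiple $C_0$ of a standard Gaussian vector. Hence every continuous process satisfying this bound lies in $\N_{C_0}$. Our proofs do not use that theorem.
\end{remark}

For $r\ge1$, define the minimax risks
\[
R_{n,r}(\sigma):=\inf_{\wh\psi}\sup_{\xi\in\Xi,\ Z\in\N_\sigma}\E|\wh\psi(m_\xi+Z^n)-\psi(\xi)|_\infty^r,\qquad
R_n^G:=\inf_{\wh\psi}\sup_{\xi\in\Xi}\E|\wh\psi(m_\xi+G^n)-\psi(\xi)|_\infty^2 .
\]

\paragraph{Affine contrast functions:}
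A difference of two sums of squares, such as $|x-m_\xi|^2-|x-m_\eta|^2$, is affine in the data $x$ and changes sign when $\xi$ and $\eta$ are exchanged. The same is true of the increment contrast in \cite{s26}. We keep only these two properties. An \emph{affine contrast} is a function
\[
\Lambda(\xi,\eta;x)=c(\xi,\eta)+w(\xi,\eta)^\top x,\quad x\in\R^{n+1},
\]
with $c,w$ continuous and $\Lambda(\xi,\eta;x)=-\Lambda(\eta,\xi;x)$. It defines
\begin{align}
H_\Lambda(\xi;x):=\max_{\eta\in\Xi}\Big\{\frac12d(\xi,\eta)^r+\Lambda(\xi,\eta;x)\Big\}\ge0\label{H}
\end{align}
and the estimator $\wh\psi_\Lambda$ with coordinates
\begin{align}
\wh\psi_{\Lambda,j}(x):=\min_{\xi\in\Xi}\big\{\psi_j(\xi)+H_\Lambda(\xi;x)^{1/r}\big\},\quad j=1,\dots,q.\label{estimator}
\end{align}
Our central quantity is
\begin{align}
W_{n,r}(\sigma):=\inf_\Lambda\max_{\xi\in\Xi}\E H_\Lambda(\xi;m_\xi+\sigma G^n).\label{W}
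\end{align}
The objective is convex in $(c,w)$, and each expectation is the expected maximum of a Gaussian process indexed by $\eta$.

The obstruction to estimation is a data set with two equally good explanations.

\begin{defn}
An \emph{ambiguous triple} at level $\sigma$ is a random element $(\theta,\theta',Y)$ of $\Xi^2\times\R^{n+1}$ such that
\begin{itemize}
\item[(i)] $(\theta,\theta',Y)$ and $(\theta',\theta,Y)$ have the same law;
\item[(ii)] conditionally on $\theta$, almost surely, $Y-m_\theta\cx\sigma G^n$.
\end{itemize}
An \emph{ambiguous path triple} is defined in the same way with $Y\in C[0,\infty)$, where (ii) is replaced by the requirement that $Y-F_\theta$ belongs to $\N_\sigma$ conditionally on $\theta$.
\end{defn}

\section{Main Results and Examples}\label{sec:main}

\subsection{Main Theorems}

We begin with the finite-sample identity.

\begin{thm}\label{thm:exact}
Suppose A\ref{as:kernel} and B\ref{as:family} hold. For all $n$, $\sigma>0$ and $r\ge1$,
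\begin{align}
W_{n,r}(\sigma)=\frac12\max\E\,d(\theta,\theta')^r,\label{dual}
\end{align}
where the maximum is over ambiguous triples at level $\sigma$. Moreover,
\[
2^{1-r}W_{n,r}(\sigma)\le R_{n,r}(\sigma)\le W_{n,r}(\sigma).
\]
In particular, $R_{n,1}(\sigma)=W_{n,1}(\sigma)$. For each $\Lambda$, the maximal risk of \eqref{estimator} is at most the objective in \eqref{W}.
\end{thm}

The next theorem characterizes consistency. We say that the family has the \emph{convex packing property} at level $\sigma$ if, for every $\delta>0$ and all large $n$, there is a Borel subset of $\Xi\times\R^{n+1}$ whose sections $C_\xi$ are convex and satisfy
\begin{align}
P(m_\xi+\sigma G^n\in C_\xi)\ge1-\delta\ \text{ for all }\xi,\qquad C_\xi\cap C_\eta=\emptyset\ \text{ if }d(\xi,\eta)>\delta.\label{packing}
\end{align}

\begin{thm}\label{thm:criterion}
Suppose A\ref{as:kernel} and B\ref{as:family} hold, and let $\sigma>0$. Under every sampling scheme \eqref{sampling},
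\begin{align}
\lim_{n\to\infty}W_{n,1}(\sigma)=\frac12\max\E\,d(\theta,\theta'),\label{limit}
\end{align}
where the maximum is over ambiguous path triples at level $\sigma$. The following are equivalent.
\begin{itemize}
\item[(a)] Some sequence of estimators converges in probability to $\psi(\xi)$ for every $\xi\in\Xi$ and every $Z\in\N_\sigma$.
\item[(b)] $W_{n,1}(\sigma)\to0$.
\item[(c)] Every ambiguous path triple at level $\sigma$ satisfies $\psi(\theta)=\psi(\theta')$ almost surely.
\end{itemize}
When they hold, estimators of the form \eqref{estimator} are uniformly consistent, and the family has the convex packing property at level $\sigma$. Conversely, that property implies (a)--(c) at every level smaller than $\sigma$.
\end{thm}

\begin{remark}
Any estimator that is uniformly consistent under the single noise $\sigma G$ yields sets satisfying \eqref{packing}, but they need not be convex. Convexity is thus the price of not knowing the noise law. This price is due even for small departures from Gaussianity. If the noise is $G+\delta Z$, with $Z\in\N_1$ unknown and independent of $G$, then the minimax absolute error lies between $W_{n,1}(\delta)$ and $W_{n,1}(\sqrt{1+\delta^2})$. For the lower bound, add an independent $G^n$ to $Y$ in a triple at level $\delta$. For the upper bound, note that $G+\delta Z\in\N_{\sqrt{1+\delta^2}}$.
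\end{remark}

We now turn to exactly Gaussian noise. Let $N_n(\e)$ be the least number of closed balls of radius $\e$ that cover $\Xi$ in the pseudometric $|\Sigma_n^{-1/2}(m_\xi-m_\eta)|$.

\begin{thm}\label{thm:gauss}
Suppose A\ref{as:kernel} and B\ref{as:family} hold. If $4\e^4\log\{eN_n(\e)\}\le1$, then
\[
\frac1{25}W_{n,1}(\e)^2\le R_n^G\le W_{n,2}(1).
\]
\end{thm}

By \eqref{dual}, $W_{n,2}\le W_{n,1}\max d$. Hence $W_{n,1}(1)\to0$ is sufficient for $R_n^G\to0$, and $W_{n,1}(\e_n)\to0$ is necessary for any admissible sequence $\e_n$. Example~\ref{ex:quarter} shows that the fourth power is optimal.

Condition (c) can be verified without any entropy estimate when the family is ordered. Let $\mathcal P$ be a nonempty set of compactly supported finite signed measures on $[0,\infty)$ with $\sup_{w\in\mathcal P}\Var(\int G\,\df w)<\infty$. Define a preorder by
\[
\xi\preceq\eta\iff\sup_{w\in\mathcal P}\int(F_\xi-F_\eta)\,\df w<\infty .
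\]

\begin{thm}\label{thm:order}
Suppose A\ref{as:kernel} and B\ref{as:family} hold. Assume that any two parameters are comparable under $\preceq$, and that $\psi(\xi)=\psi(\eta)$ whenever $\xi\preceq\eta$ and $\eta\preceq\xi$. Then $W_{n,1}(\sigma)\to0$ for every $\sigma>0$. A single sequence of estimators \eqref{estimator} is uniformly consistent over $\Xi\times\N_\sigma$ for every $\sigma$.
\end{thm}

\begin{cor}\label{cor:wu}
Suppose A\ref{as:kernel}, A\ref{as:spectrum}, B\ref{as:family} and B\ref{as:monotone} hold. The following are equivalent.
\begin{itemize}
\item[(a)] Under the Gaussian noise $Z=G$, some sequence of estimators is consistent for $\psi(\xi)$ at every $\xi\in\Xi$.
\item[(b)] $\displaystyle\int_0^\infty\{F_\xi(t)-F_\eta(t)\}^2\,\df t=\infty$ whenever $\psi(\xi)\ne\psi(\eta)$.
\item[(c)] A single sequence of estimators is uniformly consistent over $\Xi\times\N_\sigma$ for every $\sigma$.
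\end{itemize}
For the implication from (b) to (c), A\ref{as:spectrum} and B\ref{as:monotone} may be replaced by the assumptions that $S$ is bounded and that each $F_\xi-F_\eta$ is eventually nonnegative or eventually nonpositive.
\end{cor}

The integral in (b) may diverge arbitrarily slowly, at a rate that depends on the pair. The set $\Xi$ may be infinite-dimensional, and $F_\xi$ need not be differentiable in $\xi$.

\subsection{Examples}

\subsubsection{Covariance kernels}

\begin{example}
The Mat\'ern kernel of order $\nu>0$ has $S(\lambda)\asymp(1+\lambda^2)^{-\nu-1/2}$. It satisfies A\ref{as:kernel}, and A\ref{as:spectrum} holds for every integer $k\ge\nu+1/2$. The Ornstein--Uhlenbeck (OU) kernel is the case $\nu=1/2$. The Gaussian kernel has a bounded spectral density, so (b) of Corollary~\ref{cor:wu} remains sufficient. If $K$ is an OU kernel, then $\bigcup_\sigma\N_\sigma$ contains the Gaussian processes with Gaussian kernels and with Mat\'ern kernels of order $\nu\ge1/2$. The estimator in (c) is consistent under all of them without knowing which one is present.
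\end{example}

\subsubsection{Non-oscillating drifts}

\begin{example}[Elementary drifts]
A logarithmico-exponential function is built from $t$ and real constants by finitely many algebraic operations, exponentials and logarithms. Hardy~\cite{h10} proved that such a function and all its derivatives are eventually monotone. Thus B\ref{as:monotone} holds whenever each $\mu_\xi$ is smooth on $[0,\infty)$ and logarithmico-exponential in $t$. This includes logistic and Gompertz curves, and sums $\sum_j\alpha_j(1+t)^{\beta_j}\{\log(e+t)\}^{\gamma_j}$ with all coefficients and exponents unknown. For every such family satisfying B\ref{as:family}, Corollary~\ref{cor:wu} decides estimability under Mat\'ern noise.

In particular, let $F_\xi=\int_0^\cdot\mu_\xi$, with $\xi$ in a compact interval. For $\mu_\xi(t)=\xi(1+t)^m$, the parameter is estimable for every $m\in\R$, since $F_\xi-F_\eta$ does not tend to zero. The same applies to the localized drifts $e^{-\xi t}$ and $e^{-\xi t^2}$ with $\xi>0$. Now add to the power model an unknown level, ranging over a nondegenerate compact interval. For $m<-1$ the level can cancel the limit of $F_\xi-F_\eta$, which leaves a multiple of $(1+t)^{m+1}$. Hence $\xi$ is estimable if and only if $m\ge-3/2$. The boundary for the increment estimator in \cite{s26} is $m=-1/2$.
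\end{example}

\begin{example}[Failure of least squares]
Let $K$ be an OU kernel and $\Xi=[-1,1]^2$. Put $g_1(t)=\{(2+t)\log(2+t)\}^{-1/2}$, $g_2(t)=(1+t)^{-1/2}$, $\phi_u(t)=e^{-(t-u)^2}$ and $\phi_\infty=0$. Consider
\[
F_\xi=\xi_1g_1+\xi_2g_2+\xi_1\phi_{1/|\xi_2|}.
\]
Corollary~\ref{cor:wu} shows that $\xi$ is estimable. Least squares on the levels is nevertheless inconsistent at $\xi=0$.

Indeed, write $\langle u,v\rangle_n=h_n\sum_iu(t_i)v(t_i)$. Least squares maximizes $J(\xi)=2\langle G,F_\xi\rangle_n-\|F_\xi\|_n^2$. We have $\Var\langle G,v\rangle_n\le C\|v\|_n^2$ and $\|F_\xi\|_n^2\ge\frac12\|\xi_1g_1+\xi_2g_2\|_n^2-C$. The two-dimensional linear part therefore contributes at most $O_P(1)$, and uniformly in $\xi$,
\[
J(\xi)\le C|\xi_1|\max_{t\le T_n}|G_t|+O_P(1).
\]
With probability tending to one, this maximum is at most $C\sqrt{\log T_n}$. Now take $\xi=(1,1/u)$, with $u$ running over the multiples of a large constant in $[T_n^{1/2},T_n/2]$. Then $\|F_\xi\|_n^2=O(\log\log T_n)$, and the variables $\langle G,\phi_u\rangle_n$ are uniformly separated in $L^2$. Sudakov's inequality and Gaussian concentration \cite{v18} give $\max J\ge c\sqrt{\log T_n}$ with probability tending to one. Thus $|\wh\xi_1|$ stays away from zero.
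\end{example}

\subsubsection{Oscillating drifts and sharpness}

\begin{example}[Unknown frequency]
Let $K(t)=ae^{-b|t|}$ and $F_\xi(t)=A(1+t)^{-\alpha}\sin(\xi t)$, where $A>0$ and $\xi\in[1,2]$.

Suppose $0\le\alpha<1/2$. The convex functional $M_T(z)=\sup_\xi|\int_0^Tz_t\sin(\xi t)\,\df t|$ satisfies $\E M_T(G)=O(\sqrt{T\log T})$ by Dudley's bound \cite{v18}. In an ambiguous path triple, $F_\theta-F_{\theta'}$ is a difference of two dominated noises, so $\E M_T(F_\theta-F_{\theta'})=O(\sqrt{T\log T})$. On $\{\theta\ne\theta'\}$, this functional grows at least like $T^{1-\alpha}$. Hence (c) of Theorem~\ref{thm:criterion} holds at every level.

At $\alpha=1/2$, condition (b) of Corollary~\ref{cor:wu} still holds, but it is insufficient for small $A$, as in \cite[Theorem~1.3]{lpp15}. The Cameron--Martin inner product on $[0,T]$ is
\[
\frac1{2ab}\int_0^T(F_\xi'+bF_\xi)(F_\eta'+bF_\eta)\,\df t\le CA^2\Big(1+\log\frac1{|\xi-\eta|}\Big),
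\]
uniformly in $T$. For small $A$, the second moment identity \cite{is03} therefore places the Gaussian mixtures over $\xi\in[1,4/3]$ and over $\xi\in[5/3,2]$ within total variation $1/4$ of pure noise, for all $T$. No consistent estimator exists. Thus B\ref{as:monotone} cannot be dropped.
\end{example}

\begin{example}[Optimality of the fourth root]\label{ex:quarter}
Put $l=n+1$, $\Xi=\{0\}\cup\{-1,1\}^l$ and $\psi(\xi)=1_{\{\xi\ne0\}}$. Choose mean functions with $m_\xi=a\Sigma_n^{1/2}\xi$, where $a=Ml^{-1/4}\le1$ and $M\ge1$. Thresholding $|\Sigma_n^{-1/2}X^n|^2$ at $l+M^2\sqrt l/2$ gives $R_n^G\le24M^{-4}$, by Chebyshev's inequality.

Let $s$ be the sign vector of $\Sigma_n^{-1/2}G^n$, let $(\theta,\theta')$ be the pair $\{0,s\}$ in random order, and let $Y=m_s$. Since $m_s=\E[\e G^n\mid s]$ for $\e=a\sqrt{\pi/2}$, this triple is ambiguous at level $\e$. Hence $W_{n,1}(\e)=1/2$, while $\e^4\log\{eN_n(\e)\}=O(M^4)$. So the lower bound in Theorem~\ref{thm:gauss} fails, with any fixed constant, if $\e^4\log\{eN_n(\e)\}$ is allowed to diverge. The underlying $\chi^2$ phenomenon is classical; see \cite{is03} and \cite[Theorem~1.2]{lpp15}.
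\end{example}

\section{Concluding remarks}\label{sec:conclusion}

Over Gaussian-dominated noise, the estimation of an arbitrary compact continuous drift family reduces exactly to pairwise affine comparisons. Whether consistency is possible depends on the family, the target and the dominating covariance, but not on the mesh. For smooth non-oscillating drifts and Mat\'ern noise, only the pairwise condition remains, and knowing the Gaussian law does not enlarge the class of estimable targets.

\paragraph{Future work.}
First, the least favorable noise in Theorem~\ref{thm:exact} is a conditional expectation of $G$, and in general it is neither Gaussian nor stationary. A geometric criterion for arbitrary families under one fixed Gaussian law must also account for tests such as the one in Example~\ref{ex:quarter}. We leave this open.

Second, the proof of Theorem~\ref{thm:order} uses compactness and gives no rate. Explicit near-minimizers of \eqref{W} for non-oscillating families would provide rates, and would make the estimator easier to compute.

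\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:exact}}

Abbreviate $W=W_{n,r}(\sigma)$ and $R=R_{n,r}(\sigma)$.

\noindent\underline{The upper bound.}
Fix $\Lambda$. By \eqref{H} and antisymmetry,
\begin{align}
H_\Lambda(\xi;x)+H_\Lambda(\eta;x)\ge d(\xi,\eta)^r .\label{pair}
\end{align}
Hence $\psi_j(\eta)+H_\Lambda(\eta;x)^{1/r}\ge\psi_j(\xi)-H_\Lambda(\xi;x)^{1/r}$ for all $\xi,\eta,j$. Together with \eqref{estimator}, this gives the deterministic bound
\[
|\wh\psi_\Lambda(x)-\psi(\xi)|_\infty^r\le H_\Lambda(\xi;x)\quad\text{for all }\xi\text{ and }x.
\]
The estimator is continuous in $x$, and $H_\Lambda(\xi;\cdot)$ is convex. So its risk under any $Z\in\N_\sigma$ is at most $\E H_\Lambda(\xi;m_\xi+\sigma G^n)$. Thus $R\le W$.

\noindent\underline{Bounds from a triple.}
Let $(\theta,\theta',Y)$ be ambiguous. Symmetry gives $\E\Lambda(\theta,\theta';Y)=0$, so
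\[
\frac12\E\,d(\theta,\theta')^r\le\E H_\Lambda(\theta;Y)\le\max_\xi\E H_\Lambda(\xi;m_\xi+\sigma G^n).
\]
Hence $\frac12\E\,d(\theta,\theta')^r\le W$. For any estimator, the triangle inequality and symmetry give
\[
\frac12\E\,d(\theta,\theta')^r\le2^{r-1}\E|\wh\psi(Y)-\psi(\theta)|_\infty^r .
\]
Condition on $\theta$ and apply Lemma~\ref{lem:extend}. This shows $\frac12\E\,d(\theta,\theta')^r\le2^{r-1}R$. It remains to find a triple with $\frac12\E\,d(\theta,\theta')^r=W$.

\noindent\underline{Construction of the triple.}
Let $\mathcal Q$ be the set of laws of $(\theta,\theta',U)\in\Xi^2\times\R^{n+1}$ under which $U$ is distributed as $\sigma G^n$ and is independent of $\theta$. No restriction is placed on $\theta'$. The set $\mathcal Q$ is convex, tight and weakly closed. The function
\[
\Pi(Q,\Lambda):=\E_Q\Big[\frac12d(\theta,\theta')^r+\Lambda(\theta,\theta';m_\theta+U)\Big]
\]
is affine in each argument. It is continuous in $\Lambda$ for the uniform norm on $(c,w)$. It is weakly continuous in $Q$, because the integrand is continuous with linear growth in $U$, whose law is fixed.

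By independence, $\Pi(Q,\Lambda)\le\max_\xi\E H_\Lambda(\xi;m_\xi+\sigma G^n)$. This bound is approached by taking $\theta$ constant and letting $\theta'$ be a measurable function of $U$ that nearly attains the maximum in \eqref{H}. Sion's minimax theorem \cite{s58} therefore yields $Q\in\mathcal Q$ with
\[
W=\inf_\Lambda\Pi(Q,\Lambda).
\]
The contrasts form a vector space and $W\ge0$. It follows that $W=\frac12\E_Q\,d(\theta,\theta')^r$ and
\begin{align}
\E_Q\big[c(\theta,\theta')+w(\theta,\theta')^\top y(\theta,\theta')\big]=0\label{orth}
\end{align}
for all continuous antisymmetric $c,w$, where
\[
y(\theta,\theta'):=m_\theta+\E_Q[U\mid\theta,\theta'].
\]
Taking $w=0$ shows that the law of $(\theta,\theta')$ is symmetric. Next take $c=0$ and $w(\xi,\eta)=u(\xi,\eta)-u(\eta,\xi)$, with $u$ continuous. Then \eqref{orth} becomes
\[
\E_Q\big[u(\theta,\theta')^\top\{y(\theta,\theta')-y(\theta',\theta)\}\big]=0,
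\]
so $y(\theta,\theta')=y(\theta',\theta)$ almost surely. Thus $Y:=y(\theta,\theta')$ satisfies condition (i) of an ambiguous triple. For convex $f$, Jensen's inequality and independence give
\[
\E_Q[f(Y-m_\theta)\mid\theta]\le\E_Q[f(U)\mid\theta]=\E f(\sigma G^n),
\]
which is condition (ii). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:criterion}}

Let $\mathcal A$ be the set of laws of ambiguous path triples at level $\sigma$. By Lemma~\ref{lem:compact}, the maximum in \eqref{limit} is attained. The restriction of a path triple to the grid is an ambiguous triple, so \eqref{dual} shows that $W_{n,1}(\sigma)$ is at least the right-hand side of \eqref{limit}. Conversely, choose a maximizing triple in \eqref{dual} for each $n$ and interpolate it linearly. By Lemma~\ref{lem:compact}, every subsequence has a further subsequence converging to a law in $\mathcal A$. Since $d$ is bounded and continuous, \eqref{limit} follows.

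This proves the equivalence of (b) and (c). Theorem~\ref{thm:exact} shows that (b) implies uniform consistency, and hence (a). Suppose (a) holds, and take an ambiguous path triple. Conditioning on $\theta$ and using dominated convergence, we find that $\wh\psi_n(Y^n)\to\psi(\theta)$ in probability. By symmetry, also $\wh\psi_n(Y^n)\to\psi(\theta')$. Hence (c) holds.

Under (b), choose $\Lambda$ with $r=1$ and objective at most $\delta^2/2$, and put
\[
C_\xi:=\{x:H_\Lambda(\xi;x)\le\delta/2\}.
\]
These are the convex sections of a closed set. Markov's inequality and \eqref{pair} give \eqref{packing}.

Conversely, assume \eqref{packing} with $\delta<1/2$, and let $0<s<1$. Put $\rho=\Phi^{-1}(1-\delta)$ and $B=\sigma^{-1}\Sigma_n^{-1/2}(C_\xi-m_\xi)$. Let $g$ be a standard Gaussian vector. The convex set $B$ contains the open ball of radius $\rho$ about zero, since otherwise it would lie in a half-space of Gaussian measure less than $1-\delta$. By convexity,
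\[
sz\notin B\ \Longrightarrow\ \mathrm{dist}(z,B)\ge(s^{-1}-1)\rho .
\]
The Gaussian isoperimetric inequality gives
\[
\E\,\mathrm{dist}(g,B)\le\int_\rho^\infty\{1-\Phi(u)\}\,\df u\le\delta/\rho .
\]
Distance to $B$ is a convex function. Consequently, every ambiguous triple at level $s\sigma$ satisfies
\[
P(Y\notin C_\theta)\le\frac{s\delta}{(1-s)\rho^2},
\]
and the same bound holds for $C_{\theta'}$. Outside these two events, $d(\theta,\theta')\le\delta$. Apply \eqref{dual} and let $\delta\downarrow0$ to obtain $W_{n,1}(s\sigma)\to0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gauss}}

The upper bound follows from Theorem~\ref{thm:exact}, because $G\in\N_1$. For the lower bound, multiply the data by $\Sigma_n^{-1/2}$, so that the Gaussian noise is a standard vector $g$. Let $\wh\psi$ have maximal mean squared error $\rho^2$ under this noise.

Let $U$ be a bounded random vector independent of $g$, and let $U'$ be an independent copy of $U$. The likelihood ratio of $U+g$ with respect to $g$ has second moment $\E e^{U^\top U'}$; see \cite{is03}. By the Cauchy--Schwarz inequality,
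\begin{align}
\E|\wh\psi(m_\xi+U+g)-\psi(\xi)|_\infty\le\rho\,\big(\E e^{U^\top U'}\big)^{1/2}.\label{change}
\end{align}

Put $N=N_n(\e)$. Partition $\Xi$ into at most $N$ Borel cells, with points $\xi_i$ such that $|m_\xi-m_{\xi_i}|\le\e$ on the $i$th cell. Our hypothesis implies $4\e^4\le1$. Applying \eqref{change} at $\xi_i$ with the constant $U=m_\xi-m_{\xi_i}$ gives
\begin{align}
d(\xi,\xi_i)\le(1+e^{1/4})\rho\quad\text{on the $i$th cell}.\label{cell}
\end{align}

Let $(\theta,\theta',Y)$ be an ambiguous triple at level $\e$, independent of $g$. Let $I,J$ be the indices of the cells containing $\theta,\theta'$, and put $\bar Y=\E[Y\mid I,J]$. The law of $(\theta,\theta',\bar Y)$ is again symmetric. Write
\[
\bar Y=m_{\xi_I}+\e(V+D),\quad V=\e^{-1}\E[Y-m_\theta\mid I,J],\quad|D|\le1 .
\]

We now work conditionally on $I=i$. Then $V\cx g$, so $\E e^{v^\top V}\le e^{|v|^2/2}$ for all $v$. Let $p_j>0$ be the conditional probability of $\{J=j\}$, and let $v_j$ be the value of $V$ on this event. The choice $v=v_j$ gives $|v_j|^2\le2\log(1/p_j)$. Hence $A:=V+D$ satisfies $|A|^2\le4\log(1/p_j)+2$ on $\{J=j\}$. For an independent copy $A'$,
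\begin{align*}
\E e^{\e^2A^\top A'}&\le\E\exp\Big(\frac12\e^4|A'|^2+\e^2|A'|\Big)\le e^{1/2}\,\E e^{\e^4|A'|^2}\\
&\le e^{1/2+2\e^4}\sum_jp_j^{1-4\e^4}\le e^{1/2}(eN)^{4\e^4}\le e^{3/2}.
\end{align*}

Use \eqref{change} with $U=\e A$, average over $i$, and add \eqref{cell}. This yields
\[
\E|\wh\psi(\bar Y+g)-\psi(\theta)|_\infty\le(e^{3/4}+1+e^{1/4})\rho\le5\rho .
\]
The same bound holds for $\theta'$, so $\frac12\E\,d(\theta,\theta')\le5\rho$. Now \eqref{dual} completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:order}}

The relation $\preceq$ is Borel, since the supremum defining it is lower semicontinuous. Write $a\sim b$ if $a\preceq b\preceq a$, and $a\prec b$ if $a\preceq b$ but not $b\preceq a$. Intervals refer to this preorder.

Fix $\sigma$. By Lemma~\ref{lem:compact} and Bauer's maximum principle, the maximum in \eqref{limit} is attained at an extreme point of $\mathcal A$. Let $(\theta,\theta',Y)$ have this law, and let $\pi$ be the law of $\theta$. It suffices to prove that $\pi$ is carried by one equivalence class.

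\noindent\underline{Step 1.}
If a real Borel function $u$ satisfies $u(\theta)=u(\theta')$ almost surely, then $u$ is $\pi$-almost everywhere constant. Otherwise, some event $\{u(\theta)\le c\}$ has probability strictly between zero and one. This event is determined by $\theta$ and is almost surely invariant under the exchange of $\theta$ and $\theta'$. Conditioning on it and on its complement gives two distinct members of $\mathcal A$, which contradicts extremality.

\noindent\underline{Step 2.}
For fixed $a\prec b$, we claim that
\begin{align}
P(\theta\preceq a,\ b\preceq\theta')=0.\label{gap}
\end{align}
Choose $w_j\in\mathcal P$ with $\int(F_b-F_a)\,\df w_j\to\infty$. On the event in \eqref{gap}, the integrals $\int(F_\theta-F_a)\,\df w_j$ and $\int(F_b-F_{\theta'})\,\df w_j$ are bounded above in $j$. Hence $\int(F_{\theta'}-F_\theta)\,\df w_j\to\infty$ on this event. On the other hand,
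\[
F_{\theta'}-F_\theta=(Y-F_\theta)-(Y-F_{\theta'}).
\]
Each $Z\in\N_\sigma$ satisfies $\E(\int Z\,\df w)^2\le\sigma^2\Var(\int G\,\df w)$, by Riemann approximation and Fatou's lemma. So the same integrals are bounded in $L^2$, and Fatou's lemma proves \eqref{gap}.

\noindent\underline{Step 3.}
Integrate \eqref{gap} with respect to $\pi\otimes\pi$. Almost surely, the set of pairs $a\prec b$ in $[\theta,\theta']$ is $\pi\otimes\pi$-null. Since the preorder is total, the restriction of $\pi$ to $[\theta,\theta']$ is either zero or carried by a single class of positive mass.

There are at most countably many classes of positive mass. Apply Lemma~\ref{lem:order} to a representative $c$ of each. Almost surely, for all these $c$, the relation $c\prec\theta'$ implies $\pi((c,\theta'])>0$, and $\theta\prec c$ implies $\pi([\theta,c))>0$. If $\theta\prec\theta'$ and $c\in[\theta,\theta']$, at least one of the two relations holds, so the class of $c$ cannot carry all the mass of the interval. Therefore
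\[
\pi([\theta,\theta'])=0\quad\text{almost surely on }\{\theta\prec\theta'\}.
\]

\noindent\underline{Step 4.}
Let $u(a):=\pi\{b:b\preceq a\}$. Step 3 and symmetry give $u(\theta)=u(\theta')$ almost surely, so $u$ is $\pi$-almost everywhere constant by Step 1. Thus $\pi((c,b])=u(b)-u(c)=0$ for $\pi\otimes\pi$-almost every pair with $c\prec b$. By Lemma~\ref{lem:order} and Fubini's theorem, the set of pairs with $c\prec b$ is null. Hence $\pi$ is carried by one class, $\psi(\theta)=\psi(\theta')$ almost surely, and $W_{n,1}(\sigma)\to0$.

Finally, choose $\sigma_n\to\infty$ slowly enough that $W_{n,1}(\sigma_n)\to0$, and use a near-minimizer of \eqref{W} at level $\sigma_n$. Since $\N_\sigma\subset\N_{\sigma_n}$ for large $n$, this estimator works for every $\sigma$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:wu}}

Write $D=F_\xi-F_\eta$. Under B\ref{as:monotone}, each of $D,D',\dots,D^{(k)}$ is eventually monotone, and so is eventually of one sign.

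Assume (b). Let $\mathcal P$ consist of the measures $g(t)\,\df t$, where $g\ge0$ has compact support and $\int g^2\le1$. Plancherel's identity bounds the corresponding variances by $\sup S$. We have $\xi\preceq\eta$ exactly when the positive part of $D$ is square integrable. Any two parameters are therefore comparable, and $\xi\sim\eta$ means $D\in L^2$. Theorem~\ref{thm:order} gives (c), using only the weaker assumptions stated in the corollary. Clearly (c) implies (a).

Suppose (b) fails, so that $D\in L^2$ for a pair with $\psi(\xi)\ne\psi(\eta)$. Each $D^{(j)}$, $0\le j\le k$, has a limit in $[-\infty,\infty]$, and this limit must be zero because $D\in L^2$. For $1\le j\le k$, the function $D^{(j)}$ is then bounded, eventually of one sign, and has a convergent primitive. Hence it lies in $L^1\cap L^\infty\subset L^2$. Thus $D$ extends to an element of the Sobolev space $H^k(\R)$. By A\ref{as:spectrum}, the Fourier transform of this extension satisfies $\int|\wh D|^2/S<\infty$, so $D$ belongs to the Cameron--Martin space of $G$. The laws of $F_\xi+G$ and $F_\eta+G$ are equivalent. No sequence of statistics can converge in probability to different constants under equivalent laws, so (a) fails. \hfill$\square$

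\subsection{Auxiliary lemmas}

\begin{lem}\label{lem:extend}
If $U\cx\sigma G^n$, then $U=Z^n$ for some $Z\in\N_\sigma$.
\end{lem}

\begin{proof}
Put $\kappa(t)=(K(t-t_i))_{i=0}^n$ and $Z_t=\kappa(t)^\top\Sigma_n^{-1}U$. This process is continuous and interpolates $U$. The same linear map sends $\sigma G^n$ to $\sigma\E[G_t\mid G^n]$. Linear maps preserve the convex order, and Jensen's inequality finishes the proof.
\end{proof}

For $x\in\R^{n+1}$, let $L_nx$ be its linear interpolation on the grid, continued as a constant after $T_n$.

\begin{lem}\label{lem:compact}
The set $\mathcal A$ is nonempty, convex and weakly compact. If $(\theta_n,\theta_n',Y_n)$ is an ambiguous triple at level $\sigma$ for each $n$, then the laws of $(\theta_n,\theta_n',L_nY_n)$ are tight and all their limit points belong to $\mathcal A$.
\end{lem}

\begin{proof}
The constant triple $(\xi,\xi,F_\xi)$ is ambiguous. The domination condition for a path triple is equivalent to
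\begin{align}
\E[\chi(\theta)f(Y-F_\theta)]\le\E\chi(\theta)\,\E f(\sigma G)\label{closed}
\end{align}
for all continuous $\chi\ge0$ and all $f$ that are maxima of finitely many affine functions of finitely many coordinates. To see this, first use the countably many $f$ with rational times and coefficients. Then pass to general convex functions by monotone approximation, and to general times by path continuity and the resulting second moment bounds. Both sides of \eqref{closed} are affine in the law of the triple, so $\mathcal A$ is convex.

For $Z=Y-F_\theta$ and $p\ge1$, domination and A\ref{as:kernel} give
\[
\E Z_t^2\le\sigma^2K(0),\qquad\E|Z_t-Z_s|^p\le C_p|t-s|^{p\beta/2}.
\]
Kolmogorov's tightness criterion and the compactness of $\{F_\xi:\xi\in\Xi\}$ show that $\mathcal A$ is tight. The integrand in \eqref{closed} is continuous and bounded in $L^2$. Hence \eqref{closed} passes to weak limits, as does symmetry.

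For the last assertion, $L_n(Y_n-m_{\theta_n})$ is conditionally dominated by $\sigma L_nG^n$. Since $\beta\le2$, this Gaussian process satisfies the same moment bounds uniformly in $n$. Moreover, $L_nG^n(t)\to G_t$ in $L^2$, and $L_nm_\xi\to F_\xi$ locally uniformly in $t$ and uniformly in $\xi$. The preceding argument gives tightness, and gives \eqref{closed} for every limit point.
\end{proof}

\begin{lem}\label{lem:order}
Let $\preceq$ be a total Borel preorder on $\Xi$, and let $\pi$ be a probability measure. For every $c\in\Xi$,
\[
\pi\{b\succ c:\pi((c,b])=0\}=0,\qquad\pi\{a\prec c:\pi([a,c))=0\}=0 .
\]
\end{lem}

\begin{proof}
Call the first set $B$. If $a,b\in B$ and $a\preceq b$, then $a\in(c,b]$. By totality and Fubini's theorem,
\[
\pi(B)^2\le2\int_B\pi((c,b])\,\pi(\df b)=0 .
\]
Reversing the order proves the second statement.
\end{proof}

\end{document}
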